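\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\HH{{\mathcal{H}}}
\def\LL{{\mathcal{L}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\slope}{sl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Examples}

\title[Nonconvex multiplier rules for Dini-derivatives]{Nonconvex multiplier rules for Dini-derivatives and the number of equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Fritz John and Karush-Kuhn-Tucker conditions in terms of Dini-derivatives for problems with inequality, equality and convex set constraints in a topological vector space. The rule of Bachir and Lyu uses the modified Dini-derivative, in which a base point is chosen separately for each function and each direction. We show that one base point serves all the functions and, if there is at most one equality constraint, any finite set of directions at once. This nonconvex rule also holds for two equality constraints that are directionally differentiable at the solution. Both bounds are sharp: the rule fails for two Lipschitz equality constraints, and for three that are Lipschitz and directionally differentiable. For Lipschitz problems in $\R^n$ with at most two equality constraints, we obtain a condition strictly stronger than the limiting and Michel-Penot multiplier rules taken together.
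\end{abstract}
\maketitle

{\bf 2020 Mathematics Subject Classification:} 90C46, 49J52, 49K27.

\section{Introduction}\label{S1}

This paper studies what the Dini-derivatives of the data must satisfy at a solution of a constrained problem, when the equality constraints are allowed to be nonsmooth. Let $E$ be a real topological vector space, $\Omega\subset E$ an open set and $Q\subset E$ a convex set. Given $f_0,\dots,f_m,h_1,\dots,h_q:\Omega\to\R$, with $m,q\geq0$, the problem is
\begin{equation*}
(\mathcal{P})
\left\{
\begin{array}{l}
\max f_0\\
x\in\Omega\cap Q\\
f_i(x)\geq0,\quad i=1,\dots,m\\
h_j(x)=0,\quad j=1,\dots,q.
\end{array}
\right.
\end{equation*}
Fix a feasible point $\hat x$ and put
\[
C=\R_+(Q-\hat x),\qquad I=\{0\}\cup\{i\geq1:f_i(\hat x)=0\}.
\]
We write $\Delta_tf(u)=t^{-1}(f(\hat x+tu)-f(\hat x))$. The lower and modified lower Dini-derivatives at $\hat x$, a point which we omit from the notation, are
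\[
D^-f(u)=\liminf_{t\to0^+}\Delta_tf(u),\qquad
D_M^-f(u)=\inf_{w\in E}\{D^-f(w+u)-D^-f(w)\}.
\]
As in \cite{BL}, $f$ is called $D_M^-$-differentiable if both are finite on $E$. We call $f$ \emph{directionally differentiable} if $\lim_{t\to0^+}\Delta_tf(u)$ exists for every $u$.

M. Bachir and R. Lyu \cite[Theorem 1]{BL} treated the case $q=0$, $Q=E$. They showed that if the data are $D_M^-$-differentiable at a solution and the inactive constraints are lower semicontinuous there, then $\sum_i\lambda_iD_M^-f_i\leq0$ for some nonzero multiplier. In this inequality the base point $w$ may change with the function and with the direction. To remove both freedoms we set, for a positively homogeneous function $\varphi$ and a nonempty finite set $U\subset C$,
\begin{equation}\label{M}
M(\varphi;U)=\inf_{w\in C}\ \max_{u\in U}\ \{\varphi(w+u)-\varphi(w)\},
\end{equation}
and we apply $M$ to the function
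\[
\Lambda=\sum_{i=0}^m\lambda_iD^-f_i+\sum_{j=1}^qD^-(\mu_jh_j).
\]

A \emph{polytope} is the convex hull of a nonempty finite set, with its Euclidean topology. We say that $D^-f$ is \emph{uniform on polytopes} if
\[
\liminf_{t\to0^+}\ \inf_{u\in K}\{\Delta_tf(u)-D^-f(u)\}\geq0
\quad\text{for every polytope }K\subset E.
\]
In a normed space this holds for Lipschitz functions, for Hadamard-differentiable functions and for their sums (Proposition \ref{unif}). Our first main result is the following. It is proved in Section \ref{S3}, after four lemmas.

\begin{theorem}\label{main}
Let $\hat x$ be a solution of $(\mathcal P)$. Suppose that:

$(a)$ the functions $f_i$ and $\pm h_j$ are $D_M^-$-differentiable at $\hat x$;

$(b)$ if $q\geq1$, their lower Dini-derivatives are uniform on polytopes, and on each polytope the functions $\Delta_th_j$ are continuous for all small $t>0$.

Then there are $\lambda\in\R_+^{m+1}$ and $\mu\in\R^q$ such that:

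$(i)$ $(\lambda,\mu)\neq0$;

$(ii)$ $\lambda_if_i(\hat x)=0$ for $i=1,\dots,m$;

$(iii)$ $M(\Lambda;\{u\})\leq0$ for every $u\in C$.

Suppose also that one of the following holds:

$(c_1)$ $q\leq1$;

$(c_2)$ $q=2$, and $h_1,h_2$ are directionally differentiable at $\hat x$;

$(c_3)$ $q=2$, and $D^-f_i$ is superlinear for every $i\in I$.

Then $(\lambda,\mu)$ can be chosen so that, in addition,

$(iv)$ $M(\Lambda;U)\leq0$ for every nonempty finite set $U\subset C$.

In both statements one can take $\lambda_0=1$ under the condition

$(d)$ for every $\sigma\in\{-1,1\}^q$ there is $v\in C$ with $D_M^-f_i(v)>0$ for all $i\in I\setminus\{0\}$ and $D_M^-(\sigma_jh_j)(v)>0$ for all $j$.
\end{theorem}

A sum of infima is at most the infimum of the sum, so $(iii)$ gives
\begin{equation}\label{sum}
\sum_{i=0}^m\lambda_iD_M^-f_i(u)+\sum_{j=1}^qD_M^-(\mu_jh_j)(u)\leq0\qquad(u\in C).
\end{equation}
For $q=0$ and $Q=E$ this is the theorem of Bachir and Lyu, without the semicontinuity assumption. The main point of Theorem \ref{main}, however, is $(iv)$. When $E=Q=\R^n$, it says that $0\in\partial(-\Lambda)(0)$, where $\partial$ is the nonconvex limiting subdifferential (Proposition \ref{finite}).

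Earlier rules are mostly of two kinds. Those of the first kind ignore remainders of order $o(|x-\hat x|)$, but work with linear or convex approximations. They include the theorems of H. Halkin \cite{Ha}, J. Blot \cite{Bl} and H. Yilmaz \cite{Yi} for differentiable data, and the rule of \cite{BL}. They also include A.D. Ioffe's rule \cite{Io} for Lipschitz data and a convex set constraint, which uses the Michel-Penot derivative
\[
f^\diamond(u)=\sup_{w\in E}\limsup_{t\to0^+}\{\Delta_tf(w+u)-\Delta_tf(w)\},
\]
and its extension by J.J. Ye \cite{Ye}. Since $D_M^-f\geq-(-f)^\diamond$, inequality \eqref{sum} contains Ioffe's rule, written with support functions. M.V. Dolgopolik \cite{Do} obtained sharp conditions for quasidifferentiable data under a constraint qualification, with multipliers that depend on a choice of convex approximations. The papers \cite{BB,BL2} allow infinitely many constraints, with linear or sublinear derivatives. We do not pursue that direction, nor the operator constraints of \cite[Section 4]{BL}.

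Rules of the second kind, due to B.S. Mordukhovich and A.Ya. Kruger (see \cite{Kr,Mo}), use the limiting subdifferential of the data. They avoid convexification, but a remainder such as $x^2\sin(1/x)$ can make them uninformative. Smaller nonconvex objects were used by J.S. Treiman \cite{Tr}, whose rule for the linear generalized gradient also calls on either the limiting subdifferential or a qualification condition. H. Gfrerer \cite{Gf} applies limiting normals to a linearized problem under a constraint qualification. The difficulty of combining topological and limiting arguments is discussed by H.J. Sussmann \cite{Su}, and A. Bressan \cite{Br} gave a counterexample of this nature for tangent cones.

Condition $(iv)$ is nonconvex, ignores remainders and needs no qualification condition. For $q=0$ and $E=Q=\R^n$ it could also be obtained by limiting calculus, because $\min_{i\in I}D^-f_i$ has a maximum at $0$. With equality constraints this route is closed, since $0$ need not solve the linearized problem. Indeed, our second main result (Theorem \ref{sharp}) shows that $(iv)$ can fail for $q=2$ with Lipschitz data. It can also fail for every $q\geq3$ with a linear objective and Lipschitz, directionally differentiable constraints. To our knowledge, neither $(iv)$ with equality constraints nor these thresholds have appeared before.

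Section \ref{S2} collects the properties of $M$. Section \ref{S3} contains the proof of Theorem \ref{main}, followed by a common refinement of the limiting and Michel-Penot rules (Corollary \ref{cor}). Theorem \ref{sharp} is stated and proved in Section \ref{S4}.

\section{Dini-derivatives: notation and first properties}\label{S2}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_1$ for the $\ell^1$-norm, and $r^\pm=\max(\pm r,0)$. It is convenient to allow functions that are not homogeneous. Let $\HH$ be the vector space of all $\varphi:E\to\R$ such that $\varphi(0)=0$ and
\[
p_\varphi(u):=\sup_{w\in E,\ \tau>0}\frac{|\varphi(w+\tau u)-\varphi(w)|}{\tau}<\infty\qquad(u\in E).
\]
For $\varphi\in\HH$ and a nonempty finite set $U\subset C$, put
\[
M(\varphi;U)=\inf_{w\in C,\ \tau>0}\ \max_{u\in U}\frac{\varphi(w+\tau u)-\varphi(w)}{\tau}.
\]
Since $C$ is a convex cone, this agrees with \eqref{M} when $\varphi$ is positively homogeneous.

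\begin{proposition}\label{basic}
Let $\varphi,\psi\in\HH$.

$(1)$ $p_\varphi$ is a seminorm. Hence $\varphi$ is Lipschitz on each finite-dimensional subspace.

$(2)$ $M(\varphi;U)$ increases with $U$, and $|M(\varphi;U)-M(\psi;U)|\leq\max_Up_{\varphi-\psi}$.

$(3)$ $u\mapsto M(\varphi;\{u\})$ is superlinear on $C$, and $M(\varphi;\{u\})\leq\varphi(u)$.

$(4)$ If $f$ is $D_M^-$-differentiable, then $D^-f$ and $D_M^-f$ belong to $\HH$.
\end{proposition}

\begin{proof}
As in \cite[Proposition 1]{BL}, split the increment from $w$ to $w+\tau(u+v)$ at the point $w+\tau u$. This gives subadditivity in $(1)$ and superadditivity in $(3)$. Rescaling $\tau$ gives positive homogeneity, and replacing $w$ by $w-\tau u$ shows that $p_\varphi$ is even. The bound in $(3)$ is the case $w=0$, $\tau=1$, and $(2)$ is immediate.

The two functions in $(4)$ are positively homogeneous, and their increments from $w$ to $w+u$ lie between $D_M^-f(u)$ and $-D_M^-f(-u)$. For $D^-f$ this is the definition, and for $D_M^-f$ it follows from superlinearity.
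\end{proof}

\begin{proposition}\label{unif}
Let $E$ be normed and $f=g+r$, where $g$ is Lipschitz near $\hat x$ and $r$ is Hadamard-differentiable at $\hat x$. Then $f$ is $D_M^-$-differentiable and $D^-f$ is uniform on polytopes.
\end{proposition}

\begin{proof}
The quotients $\Delta_tr$ converge to a linear functional, uniformly on compact sets, so we may assume $r=0$. Let $L$ be a Lipschitz constant of $g$. Then $D^-g$ is $L$-Lipschitz on $E$, which gives the first assertion. On a polytope $K$, the function $\Delta_tg-D^-g$ is $2L$-Lipschitz for small $t$. On a fixed finite $\varepsilon$-net of $K$ it is at least $-\varepsilon$ for small $t$. It is therefore at least $-(1+2L)\varepsilon$ on $K$.
\end{proof}

Let $g$ be Lipschitz near $x\in\R^n$. A vector $\xi$ is a Fr\'echet subgradient of $g$ at $x$ if $g(x+u)\geq g(x)+\langle\xi,u\rangle+o(|u|)$. The limiting subdifferential $\partial g(x)$ consists of the limits of Fr\'echet subgradients at points tending to $x$. The ascending slope of $g$ is
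\[
\slope g(x)=\limsup_{u\to0}\frac{(g(x+u)-g(x))^+}{|u|}.
\]

\begin{proposition}\label{finite}
Let $E=C=\R^n$, and let $\varphi$ be Lipschitz and positively homogeneous. The following are equivalent.

$(1)$ $M(\varphi;U)\leq0$ for every nonempty finite set $U$.

$(2)$ $\inf_w\max_{|u|\leq1}\{\varphi(w+u)-\varphi(w)\}=0$.

$(3)$ $0\in\partial(-\varphi)(0)$.

$(4)$ $\inf_w\slope\varphi(w)=0$.
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$. Take for $U$ finer and finer nets of the unit ball.

$(2)\Rightarrow(3)$. Given $\varepsilon>0$, choose $w$ for which the maximum is at most $\varepsilon$. Then $u\mapsto\varphi(w+u)-2\varepsilon|u|^2$ attains its maximum over the unit ball at an interior point $u_0$. So $-\varphi$ has a Fr\'echet subgradient of norm at most $4\varepsilon$ at $w+u_0$. By homogeneity, it has the same subgradient at $t(w+u_0)$ for all $t>0$.

$(3)\Rightarrow(4)$. If $\xi$ is a Fr\'echet subgradient of $-\varphi$ at $w$, then $\slope\varphi(w)\leq|\xi|$.

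$(4)\Rightarrow(1)$. Letting $\tau\to0$ gives $M(\varphi;U)\leq\slope\varphi(w)\max_{u\in U}|u|$ for each $w$.
\end{proof}

\begin{example}\label{lifting}
Let $F$ be a Lipschitz, positively homogeneous map between Euclidean spaces which has one-sided directional derivatives $F'(x;u)$ everywhere. Call $F$ a \emph{lifting map} if for all $x$ and $v$ there is $u$ with $F'(x;u)=v$ and $|u|\leq|v|$. Taking $v=y$, we see that a lifting map satisfies
\begin{equation}\label{lift}
\slope\langle y,F\rangle(x)\geq|y|\qquad\text{for all $x$ and $y$}.
\end{equation}
Identity maps are lifting maps, and so are Cartesian products and compositions of lifting maps. We shall need two more, both extended by $0$ at the origin.

$1.$ The map $\omega:\C\to\C$ given by $\omega(z)=z^2/|z|$.

$2.$ The cone over the Hopf fibration, $\eta:\C^2\to\R\times\C$, given by
\[
\eta(a,b)=\frac{(|a|^2-|b|^2,\ 2a\bar b)}{\sqrt{|a|^2+|b|^2}}.
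\]
Off the origin these maps are submersions, with singular values $1,2$ and $1,2,2$ respectively. At the origin $F'(0;\cdot)=F$, and both maps are onto and preserve the norm. Hence both are lifting maps.
\end{example}

\section{Optimization with inequality and equality constraints}\label{S3}

We prove Theorem \ref{main} for maximization. The version for minimization, with upper Dini-derivatives, follows by changing the signs of the data.

The lemmas concern a family of functions $\varphi_i$ $(i\in I)$ and $\psi_j^+,\psi_j^-$ $(1\leq j\leq q)$ in $\HH$; on $\psi_j$ the signs are only labels. Let $p$ be the maximum of their seminorms, and put
\[
Y=\{y=(\lambda,\mu)\in\R_+^I\times\R^q:\|y\|_1=1\},\qquad
\Lambda_y=\sum_{i\in I}\lambda_i\varphi_i+\sum_{j=1}^q(\mu_j^+\psi_j^++\mu_j^-\psi_j^-).
\]
The set $Y$ is compact. By Proposition \ref{basic}, $y\mapsto M(\Lambda_y;U)$ is continuous for each $U$. Optimality will be used only through the following property.

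\begin{definition}\label{blocked}
The family is \emph{blocked} if, for every polytope $K\subset C$ and every $\varepsilon>0$, there is a continuous map $H:K\to\R^q$ such that
\[
\pm H_j\geq\psi_j^\pm-\varepsilon\ \text{ on }K,
\qquad H(u)\neq0\ \text{ whenever }\min_{i\in I}\varphi_i(u)>\varepsilon.
\]
For $q=0$, where $\R^0=\{0\}$, this means that $\min_{i\in I}\varphi_i\leq0$ on $C$.
\end{definition}

\begin{lemma}\label{L1}
Let $\hat x$ be a solution of $(\mathcal P)$ satisfying $(a)$ and $(b)$. Suppose that for every polytope $K\subset C$ (every singleton, if $q=0$) and every $\varepsilon>0$, there are arbitrarily small $t>0$ such that
\begin{equation}\label{model}
\Delta_tf_i\geq\varphi_i-\varepsilon\quad(i\in I),\qquad
\pm\Delta_th_j\geq\psi_j^\pm-\varepsilon\quad(1\leq j\leq q)
\end{equation}
on $K$. Then the family is blocked. This applies in particular to $\varphi_i=D^-f_i$ and $\psi_j^\pm=D^-(\pm h_j)$.
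\end{lemma}

\begin{proof}
Fix such a set $K$ and $\varepsilon>0$. For all small $t$ we have $\hat x+tK\subset\Omega\cap Q$, and $H=(\Delta_th_j)_j$ is continuous on $K$. For $i\notin I$ and all small $t$ we also have
\[
f_i(\hat x+tu)\geq f_i(\hat x)+t\big(\min_KD^-f_i-1\big)>0\qquad(u\in K).
\]
Choose such a $t$ satisfying \eqref{model}. If $H(u)=0$ and $\min_i\varphi_i(u)>\varepsilon$, then $\hat x+tu$ is feasible and $f_0(\hat x+tu)>f_0(\hat x)$, which is impossible. The last assertion follows from $(b)$ if $q\geq1$, and from the definition of $D^-$ if $q=0$.
\end{proof}

The next lemma rests on Brouwer's theorem, in the tradition of \cite{Ha} and \cite{Io}.

\begin{lemma}\label{L2}
If the family is blocked, there is $y\in Y$ with $M(\Lambda_y;\{u\})\leq0$ for all $u\in C$.
\end{lemma}

\begin{proof}
Otherwise the open sets $\{y:M(\Lambda_y;\{u\})>0\}$, $u\in C$, cover $Y$. Take a finite subcover, given by $u_1,\dots,u_r$, and a subordinate partition of unity $(\alpha_l)$. Put $K=\conv\{u_1,\dots,u_r\}$ and $v(y)=\sum_l\alpha_l(y)u_l$. By Proposition \ref{basic},
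\[
\Lambda_y(v(y))\geq\sum_l\alpha_l(y)M(\Lambda_y;\{u_l\})>0.
\]
By compactness there is $\varepsilon>0$ with $\Lambda_y(v(y))>2\varepsilon$ on $Y$. Take $H$ as in Definition \ref{blocked}, and define on $K$
\[
F=\big((\varphi_i-2\varepsilon)_{i\in I},\,H\big),\qquad
G=\big(((2\varepsilon-\varphi_i)^+)_{i\in I},\,-H\big).
\]
The map $G$ is continuous and never vanishes, and $\langle G,F\rangle=-|G|^2$. By Brouwer's theorem, the map $u\mapsto v(G(u)/\|G(u)\|_1)$ has a fixed point $u\in K$. With $y=G(u)/\|G(u)\|_1$ we get
\[
0>\langle y,F(u)\rangle\geq\Lambda_y(u)-2\varepsilon=\Lambda_y(v(y))-2\varepsilon>0,
\]
a contradiction.
\end{proof}

For $(iv)$ we can no longer average directions, because the direction that increases $\Lambda_y$ depends on the base point. We construct paths instead, using the steering rule of D. Blackwell's approachability theorem \cite{Bw}.

\begin{lemma}\label{L3}
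Let $U\subset C$ be finite and $c>0$, and suppose that
\begin{equation}\label{ascent}
M(\Lambda_y;U)\geq c\qquad\text{for all }y\in Y.
\end{equation}
Put $B=\conv(U\cup\{0\})$, and let $T>0$.

$(1)$ For all $w\in C$ and $\sigma\in\{+,-\}^q$ there is a continuous path $\gamma:[0,T]\to w+TB$, with $\gamma(0)=w$, such that
\[
g(\gamma(s))\geq g(w)+cs\qquad(0\leq s\leq T)
\]
whenever $g$ is one of the functions $\varphi_i$, $\psi_j^{\sigma_j}$.

$(2)$ If $\psi_j^-=-\psi_j^+$ for all $j$, there is $w_0\in TB$ such that $\varphi_i(w_0)\geq cT$ and $\psi_j^\pm(w_0)=0$ for all $i,j$.
\end{lemma}

\begin{proof}
$(1)$ Let $\Phi=((\varphi_i)_i,(\psi_j^{\sigma_j})_j)$ and $b=(c,\dots,c)$. If the vector $a$ has nonnegative coordinates, then $\langle a,\Phi\rangle=\|a\|_1\Lambda_y$ for some $y\in Y$. So, by \eqref{ascent}, for all $z\in C$ and $\tau>0$ there is $u\in U$ with
\begin{equation}\label{step}
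\langle a,\Phi(z+\tau u)-\Phi(z)\rangle\geq c\tau\|a\|_1\geq\tau\langle a,b\rangle.
\end{equation}
Fix an integer $N\geq1$, and put $\tau=T/N$ and $z_0=w$. Given $z_n$, set
\[
d_n=\Phi(w)+n\tau b-\Phi(z_n),
\]
and let $a_n$ be the coordinatewise positive part of $d_n$. Choose $u$ by \eqref{step}, with $a=a_n$ and $z=z_n$, and put $z_{n+1}=z_n+\tau u$.

The increment $r_n=d_{n+1}-d_n$ satisfies $\langle a_n,r_n\rangle\leq0$. It also satisfies $|r_n|\leq R\tau$, where $R=\sqrt{|I|+q}\,(c+\max_Up)$. Comparing coordinates, we obtain
\[
|a_{n+1}|^2\leq|a_n+r_n|^2\leq|a_n|^2+R^2\tau^2.
\]
Since $a_0=0$, it follows that $|a_n|\leq RT/\sqrt N$ for $n\leq N$.

The piecewise affine paths taking the value $z_n$ at time $n\tau$ lie in the polytope $w+TB$ and are equi-Lipschitz. A subsequence converges uniformly as $N\to\infty$. As $\Phi$ is continuous on this polytope, the limit $\gamma$ satisfies $\Phi(w)+sb-\Phi(\gamma(s))\leq0$ in every coordinate.

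$(2)$ Take $w=0$ and $\Phi=((\varphi_i)_i,(\psi_j^+)_j)$. Let $b$ have coordinates $c$ in the first block and $0$ in the second. Now \eqref{step} is available for every $a\in\R_+^I\times\R^q$. Define $a_n$ from $d_n$ by taking positive parts in the first block only, leaving the second block unchanged. The estimate $|a_n|\leq RT/\sqrt N$ holds with the same proof, and we take $w_0=\gamma(T)$.
\end{proof}

\begin{lemma}\label{L4}
Suppose that the family is blocked and that one of the following holds:

$(1)$ $q\leq1$;

$(2)$ $q=2$, and $\psi_j^-=-\psi_j^+$ for $j=1,2$;

$(3)$ $q=2$, and every $\varphi_i$ is superlinear.

Then there is $y\in Y$ with $M(\Lambda_y;U)\leq0$ for every nonempty finite set $U\subset C$.
\end{lemma}

\begin{proof}
Suppose not. Then finitely many of the open sets $\{y:M(\Lambda_y;U)>0\}$ cover $Y$. The union of the corresponding finite sets, again denoted by $U$, satisfies \eqref{ascent} for some $c>0$. Let $B$ be as in Lemma \ref{L3}, and put $L=\max_Bp$.

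\smallskip
{\it Case $q=0$.} A path of duration $1$ from $0$ ends at a point of $C$ where all $\varphi_i\geq c$. So the family is not blocked, a contradiction.

\smallskip
{\it Case $q=1$.} A path of duration $1$ from $0$, with $\sigma=+$, ends at a point $a$ where $\psi_1^+$ and all the $\varphi_i$ are at least $c$. A long enough path $\gamma$ from $a$, with $\sigma=-$, ends at a point $a'$ where $\psi_1^-\geq c$, and $\varphi_i\geq c$ along $\gamma$. Take $H$ for $\varepsilon=c/2$ and for a polytope in $C$ containing $\gamma$. Then $H(a)>0>H(a')$, while $H$ does not vanish on $\gamma$. This is impossible.

\smallskip
{\it Case $q=2$.} We construct a loop along which $H$ winds around the origin, although $H$ has no zero in its convex hull. Identify $\R^2$ with $\C$, and put
\[
e_k=\mathrm i^k,\qquad(g_0,g_1,g_2,g_3)=(\psi_1^+,\psi_2^+,\psi_1^-,\psi_2^-),
\]
with the indices of $e$ and $g$ read modulo $4$. The maps $H$ of Definition \ref{blocked} satisfy $\langle e_k,H\rangle\geq g_k-\varepsilon$. A \emph{$k$-path} is a path given by Lemma \ref{L3}$(1)$ for the functions $g_k$, $g_{k+1}$ and $\varphi_i$ $(i\in I)$.

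{\it Step 1: the starting point.} Under $(3)$, put $w_0=0$. Under $(2)$, take $w_0$ from Lemma \ref{L3}$(2)$ with $cT>2L$. In both cases $g_k(w_0)=0$ and $\varphi_i(w_0)\geq0$ for all $k,i$. Put $K=w_0+2B$. Under $(2)$, every $\varphi_i$ is positive on $K$.

Since $K$ is compact, there is $N$ such that among any $N+1$ points of $K$ there are two, $b$ and $b'$, with $p(b-b')<c$.

{\it Step 2: a spiral with $N$ turns.} Put $T_k=(2+L/c)^{k-4N}$ for $0\leq k\leq4N$. We construct points $a_k\in w_0+T_kB$ at which $g_k$ and all the $\varphi_i$ are positive. Let $a_0$ be the end of a $0$-path of duration $T_0$ from $w_0$. Given $a_k$, let $\Gamma_k$ be a $k$-path from $a_k$ of duration $T_{k+1}-T_k$, and let $a_{k+1}$ be its end. Then $\Gamma_k\subset w_0+T_{k+1}B$, and $g_k$ and the $\varphi_i$ are positive on $\Gamma_k$. Moreover,
\[
g_{k+1}(a_{k+1})\geq-LT_k+c(T_{k+1}-T_k)=cT_k>0.
\]

{\it Step 3: closing the spiral.} For $0\leq n\leq N$, let $\Sigma_n$ be a $0$-path of duration $1$ from $a_{4n}$, and let $b_n$ be its end. This path lies in $K$ because $T_{4n}\leq1$. The functions $g_0$ and $\varphi_i$ are positive on $\Sigma_n$ and exceed $c$ at $b_n$. Choose $n<n'$ with $p(b_n-b_{n'})<c$. Then these functions are also positive on the segment $[b_{n'},b_n]$.

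Following $\Sigma_{n'}$, then this segment, then $\Sigma_n$ backwards, we obtain a path $\Gamma'$ in $K$ from $a_{4n'}$ to $a_{4n}$ on which $g_0$ and the $\varphi_i$ are positive. Let $D\subset K$ be the convex hull of $\Gamma_{4n}\cup\dots\cup\Gamma_{4n'-1}\cup\Gamma'$. It is compact. Each $\varphi_i$ is positive on $D$, by Step 1 under $(2)$ and by concavity under $(3)$.

{\it Step 4: the winding number.} Choose $\varepsilon>0$ smaller than all the numbers $\min_D\varphi_i$, $\min_{\Gamma_k}g_k$ and $\min_{\Gamma'}g_0$, and take $H$ for $K$ and $\varepsilon$. As $H$ has no zero on the convex set $D$, it has a continuous argument $\vartheta:D\to\R$.

We have $\langle e_k,H\rangle>0$ on $\Gamma_k$ and $\langle e_0,H\rangle>0$ on $\Gamma'$. By connectedness, there are integers $l_k$ $(4n\leq k<4n')$ and $l'$ such that
\[
\Big|\vartheta-\frac{k\pi}2-2\pi l_k\Big|<\frac\pi2\ \text{ on }\Gamma_k,
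\qquad|\vartheta-2\pi l'|<\frac\pi2\ \text{ on }\Gamma'.
\]
Comparing consecutive paths at their common endpoint shows that all the $l_k$ equal one integer $l$. Comparison with $\Gamma'$ gives $l'=l+n$ at $a_{4n}$, and $l'=l+n'$ at $a_{4n'}$. This contradicts $n<n'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\varphi_i=D^-f_i$ and $\psi_j^\pm=D^-(\pm h_j)$. This family lies in $\HH$ by Proposition \ref{basic} and is blocked by Lemma \ref{L1}. Extend each $y\in Y$ by $\lambda_i=0$ for $i\notin I$. Then $(i)$ and $(ii)$ hold, and $\Lambda_y=\Lambda$. Lemma \ref{L2} gives $(iii)$. Conditions $(c_1)$, $(c_2)$, $(c_3)$ imply the respective hypotheses of Lemma \ref{L4}, which gives a multiplier satisfying $(iv)$ and hence $(iii)$.

Finally, assume $(d)$. Choose $\sigma$ with $\mu_j=\sigma_j|\mu_j|$ for all $j$, and let $v$ be the corresponding vector. If $\lambda_0=0$, the left side of \eqref{sum} is positive at $u=v$, by $(i)$ and $(ii)$. Hence $\lambda_0>0$, and we divide the multiplier by $\lambda_0$.
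\end{proof}

\begin{remark}
If $q=2$ and only $(a)$ and $(b)$ are assumed, then $(iv)$ still holds with $D_M^-f_i$ in place of $D^-f_i$ in the definition of $\Lambda$. Indeed, the functions $\varphi_i=D_M^-f_i\leq D^-f_i$ satisfy \eqref{model} and are superlinear.
\end{remark}

\begin{remark}
The uniformity in $(b)$ cannot be omitted. In $\R^2$, let $h_1=x_2-x_1^2$, and let $f_0$ equal $0$ on the parabola $h_1=0$ and $x_1$ elsewhere. The origin is a solution. The Gateaux-derivatives there are $u_2$ and $u_1$, so no nonzero multiplier satisfies $(iii)$.
\end{remark}

For Lipschitz data, Lemma \ref{L4} also gives a condition on the Lagrangian itself. It requires no directional differentiability.

\begin{corollary}\label{cor}
Let $E=Q=\R^n$ and $q\leq2$. Suppose that the data are Lipschitz near a solution $\hat x$ of $(\mathcal P)$. Then there is $(\lambda,\mu)\in\R_+^{m+1}\times\R^q$, satisfying $(i)$ and $(ii)$, such that $\LL=\sum_i\lambda_if_i+\sum_j\mu_jh_j$ satisfies
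\begin{equation}\label{star}
\inf_{w\in\R^n}\ \liminf_{t\to0^+}\ \max_{|u|\leq1}\frac{\LL(\hat x+tw+tu)-\LL(\hat x+tw)}t=0.
\end{equation}
Condition \eqref{star} implies both $0\in\partial(-\LL)(\hat x)$ and $(-\LL)^\diamond\geq0$.
\end{corollary}

\begin{proof}
By the Arzel\`a-Ascoli theorem there are $t_k\to0^+$ such that $\Delta_{t_k}f_i\to\varphi_i$ and $\pm\Delta_{t_k}h_j\to\psi_j^\pm$, uniformly on compact sets. The limits are Lipschitz and vanish at $0$, so they lie in $\HH$. By Proposition \ref{unif} and Lemma \ref{L1} they form a blocked family, and $\psi_j^-=-\psi_j^+$. Let $y$ be given by Lemma \ref{L4}, and extend it by zeros. Then $\Lambda_y=\lim_k\Delta_{t_k}\LL$.

Given $\varepsilon>0$, take for $U$ a sufficiently fine net of the unit ball. We find $w_1$ and $\tau>0$ such that $\Lambda_y(w_1+\tau u)-\Lambda_y(w_1)\leq\varepsilon\tau$ for all $|u|\leq1$. The choice $w=w_1/\tau$, $t=\tau t_k$ shows that the left side of \eqref{star} is at most $\varepsilon$. It is also nonnegative, which proves \eqref{star}.

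The inequality $(-\LL)^\diamond\geq0$ follows by fixing $u$ in \eqref{star}. Next, given $\varepsilon>0$, there is $w$ for which the maximum in \eqref{star} is at most $\varepsilon$ for arbitrarily small $t$. For such $t$, the function $u\mapsto t^{-1}\LL(\hat x+tw+tu)-2\varepsilon|u|^2$ attains its maximum over the unit ball at an interior point. Thus $-\LL$ has a Fr\'echet subgradient of norm at most $4\varepsilon$ within distance $t(|w|+1)$ of $\hat x$. Hence $0\in\partial(-\LL)(\hat x)$.
\end{proof}

If the data are also directionally differentiable, then $\Delta_t\LL\to\Lambda$ uniformly on compact sets. In that case \eqref{star} is equivalent to $(iv)$, by Proposition \ref{finite}.

\begin{example}
In each example below, $(iv)$ and \eqref{star} show that the origin is not a solution. Yet a single nonzero multiplier satisfies \eqref{sum}, the Michel-Penot rule and the limiting rule there.

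$1.$ Let $E=Q=\R$, $m=q=0$ and $f_0(x)=|x|+x^2\sin(1/x)$, with $f_0(0)=0$. Then $D_M^-f_0(u)=-|u|$ and $(-f_0)^\diamond(u)=|u|$. Also $f_0'$ vanishes at the points $1/(2\pi n)$, so $0\in\partial(-f_0)(0)$. However, $M(D^-f_0;\{-1,1\})=1$.

$2.$ Let $E=Q=\R\times\C$, $m=0$, $q=2$, and
\[
f_0(s,z)=s,\qquad h(s,z)=(|z|-s^2)^+\,\frac{z^2}{|z|^2},\qquad h(s,0)=0.
\]
The map $h$ is locally Lipschitz and $|h(s,z)-\omega(z)|\leq s^2$. Hence $\Lambda=\lambda_0s+\langle\mu,\omega(z)\rangle$. By \eqref{lift} and Proposition \ref{finite}, no nonzero multiplier satisfies $(iv)$.

Now take $\lambda_0=0$ and $\mu\neq0$. Then $\Lambda$ is even, so the base point $w=-u/2$ gives $(iii)$ and $(-\LL)^\diamond\geq0$. Finally, $h$ vanishes on the open set $|z|<s^2$, so $0\in\partial(-\LL)(0)$.
\end{example}

\section{Optimization with more equality constraints}\label{S4}

Our second main result shows that the bounds on $q$ in $(c_1)$, $(c_2)$, $(c_3)$ and Corollary \ref{cor} are all best possible.

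\begin{theorem}\label{sharp}
In each of the following cases there is a problem $(\mathcal P)$, with $m=0$, $\Omega=Q=E$ and locally Lipschitz data, such that $0$ is a solution and no nonzero $(\lambda_0,\mu)\in\R_+\times\R^q$ satisfies $(iv)$.

$(A)$ $q\geq3$ is arbitrary, $E=\R^{q+3}$, $f_0$ is linear, and the $h_j$ are directionally differentiable at $0$.

$(B)$ $q=2$ and $E=\R^4$.
\end{theorem}

By Proposition \ref{unif}, these problems satisfy $(a)$ and $(b)$. By Proposition \ref{finite}, $(iv)$ fails as soon as $\slope\Lambda$ is bounded away from zero.

\begin{proof}[Proof of $(A)$]
With the maps of Examples \ref{lifting}, let $\Psi:\R^5\to\R^3$ be the composition
\[
\R^5\xrightarrow{\ \mathrm{id}_{\R^3}\times\omega\ }\R^5
\xrightarrow{\ \mathrm{id}_{\R}\times\eta\ }\R^4
\xrightarrow{\ \eta\ }\R^3.
\]
It is a lifting map, and each of its three factors preserves the norm. On unit spheres, the first factor is a map $S^4\to S^4$ of degree $2$. So the composition of the first two factors represents twice an element of $\pi_4(S^3)$. This group has order $2$ (see \cite[Section 4.J]{Ht}). Hence $\Psi:S^4\to S^2$ is null-homotopic, and it extends to a continuous map $G$ from the closed unit ball of $\R^5$ to $S^2$.

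The map $G-\Psi$ vanishes on $S^4$. So there is a smooth map $R:\R^5\to\R^3$, with compact support in the open unit ball, such that $|G-\Psi-R|\leq1/2$ on that ball. It follows that $\Psi+R$ has no zero in $\R^5$.

For $(s,z,z')\in\R\times\R^5\times\R^{q-3}$, put
\[
f_0(s,z,z')=s,\qquad h(s,z,z')=\big(\Psi(z)+r(s,z),\ z'\big),
\]
where $r(s,z)=s^2R(z/s^2)$ for $s\neq0$, and $r(0,z)=0$. We have $|r|\leq s^2\max|R|$. For $s\neq0$ and $\zeta=z/s^2$, the partial derivatives of $r$ are $DR(\zeta)$ and $2s(R(\zeta)-DR(\zeta)\zeta)$, which are bounded on bounded sets of $(s,z)$. Thus $h$ is locally Lipschitz, and its directional derivative at $0$ is $(s,z,z')\mapsto(\Psi(z),z')$.

For $s\neq0$ we have $\Psi(z)+r(s,z)=s^2(\Psi+R)(z/s^2)\neq0$. Every feasible point therefore has $s=0$, and $0$ is a solution. On the other hand, $\Lambda=\langle(\lambda_0,\mu),F\rangle$ for the lifting map $F(s,z,z')=(s,\Psi(z),z')$. By \eqref{lift}, $\slope\Lambda\geq|(\lambda_0,\mu)|$ everywhere.
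\end{proof}

\begin{proof}[Proof of $(B)$]
We first construct four functions with the required slopes, and then realize them as Dini-derivatives. Write $x=(z,s)\in\C\times\C$ and $e_k=\mathrm i^k$, with $k$ read modulo $4$. Let $\angle(z,s)\in[0,\pi]$ be the angle between $z$ and $s$, and put
\[
A(x)=\min(|z|,|s|)\,\angle(z,s),
\]
with $A(x)=0$ if $z=0$ or $s=0$. In polar coordinates one sees that $A$ is Lipschitz in each of $z$ and $s$, with constant $\sqrt{\pi^2+1}<4$. Define
\[
\ell_k(s)=\langle e_k,s\rangle-\frac{|s|}2,\qquad
\theta_k(x)=\min\Big\{\frac{|z|}2,\ 25(\ell_k(s)-|z|)\Big\}-A(x).
\]
The functions $\theta_k$ are Lipschitz and positively homogeneous.

\smallskip
{\bf Claim 1.} $\theta_k(x)\leq\langle e_k,z\rangle$ for all $x$ and $k$.

If $\ell_k(s)\leq|z|/2$, then $\theta_k(x)\leq-|z|$, and the claim holds. Otherwise $|s|>|z|$ and $\langle e_k,s/|s|\rangle>1/2$. The distance from $z$ to $|z|s/|s|$ is then at most $A(x)$. Hence $\langle e_k,z\rangle\geq|z|/2-A(x)\geq\theta_k(x)$.

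\smallskip
{\bf Claim 2.} There is $c>0$ such that every function
\[
\Theta=\lambda|z|+\alpha\theta_k+\beta\theta_{k+1},\qquad
\lambda,\alpha,\beta\geq0,\quad\lambda+\alpha+\beta=1,
\]
satisfies $\slope\Theta\geq c$ everywhere.

Put $\kappa=\alpha+\beta$, and let $L$ be a common Lipschitz constant of the $\theta_k$. Moving $z$ radially outwards gives $\slope\Theta\geq1-(1+L)\kappa$. It is therefore enough to show that $\slope\Theta\geq\kappa/40$.

Let $v=(e_k+e_{k+1})/\sqrt2$ and $l\in\{k,k+1\}$. Since $\ell_l$ is superlinear and $\ell_l(v)=1/\sqrt2-1/2>1/5$, we have
\[
\ell_l(s+tv)\geq\ell_l(s)+t/5\qquad(t\geq0).
\]
There are three cases.

{\it Case 1: $z\neq0$ and $|s|\leq|z|$.} Near $x$, the minimum defining $\theta_l$ is attained by its second entry. Replacing $s$ by $s+tv$, for small $t$, increases $\theta_l$ by at least $5t-4t=t$. So $\slope\Theta(x)\geq\kappa$.

{\it Case 2: $|s|>|z|$ and $A(x)>0$.} Rotate $z$ towards $s$ along its circle, at unit speed. Then $A$ decreases at unit rate and the other terms do not change. So $\slope\Theta(x)\geq\kappa$.

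{\it Case 3: either $|s|>|z|$ and $A(x)=0$, or $x=0$.} For small $t>0$, put
\[
s(t)=s+tv,\qquad z(t)=\Big(|z|+\frac t{10}\Big)\frac{s(t)}{|s(t)|}.
\]
This path starts at $x$, and its initial speed is at most $\sqrt{1+(11/10)^2}<2$. Along it $A=0$, the function $|z|$ increases by $t/10$, and $\theta_l$ increases by at least $t/20$. So $\slope\Theta(x)\geq1/40$. This proves Claim 2.

\smallskip
Put $\delta=c/2$ and
\[
f_0(x)=|z|-\delta|x|,\qquad g_k(x)=\theta_k(x)-\delta|x|.
\]

{\bf Claim 3.} There is a Lipschitz map $h:\C^2\to\C$, with $h(0)=0$, which has no zero in $\{f_0>0\}$ and satisfies $D^-\langle e_k,h\rangle=g_k$ at the origin for every $k$.

By Claim 1, $\rho_k(x):=\langle e_k,z\rangle-g_k(x)\geq\delta|x|$. For $x\neq0$, put
\[
\chi_j(x)=\min\Big\{1,\Big(1+\frac{\langle e_j,z\rangle}{\delta|x|}\Big)^+\Big\}.
\]
For every $j$ and for $k=j\pm1$, define
\[
Z(x)=z,\qquad P_j(x)=z+\delta|x|e_j,\qquad P_{j,k}(x)=P_j(x)-\chi_j(x)\rho_k(x)e_k,
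\]
with value $0$ at the origin. These maps are positively homogeneous and Lipschitz on the unit sphere, hence Lipschitz. In the vector space of such maps, let $\mathcal S$ be the union of the segments $[Z,P_j]$ and $[P_j,P_{j,k}]$. For $P\in\mathcal S$ and $x\neq0$ we can write
\[
P(x)=z+ae_j-be_k,\qquad k=j\pm1,\quad0\leq a\leq\delta|x|,\quad0\leq b\leq\rho_k(x),
\]
where $b>0$ only if $a=\delta|x|$ and $\chi_j(x)>0$.

Suppose that $f_0(x)>0$. If $b=0$, then $|P(x)-z|\leq\delta|x|<|z|$. If $b>0$, then $\langle e_j,P(x)\rangle=\langle e_j,z\rangle+\delta|x|>0$. In both cases $P(x)\neq0$.

Next, for any $x\neq0$, checking $l=j,\,j+2,\,k,\,k+2$ gives $\langle e_l,P(x)-z\rangle\geq-\rho_l(x)$. In other words, $\langle e_l,P(x)\rangle\geq g_l(x)$ for all $l$. Equality holds for $P=P_{j,l}$, where $j=l\pm1$ is chosen so that $\langle e_j,z\rangle\geq0$. Thus
\begin{equation}\label{min}
\min_{P\in\mathcal S}\langle e_l,P(x)\rangle=g_l(x)\qquad\text{for all $x$ and $l$}.
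\end{equation}

The set $\mathcal S$ is a connected finite union of segments. So there is a continuous, periodic, piecewise affine map $\tau\mapsto P^\tau$ from $\R$ onto $\mathcal S$. Put
\[
h(x)=P^{\log|x|}(x)\quad(x\neq0),\qquad h(0)=0.
\]
Then $h$ has no zero in $\{f_0>0\}$. It is a finite sum of terms $\nu(\log|x|)P(x)$, where $\nu$ is bounded and Lipschitz and $P\in\mathcal S$. Each term is Lipschitz because $|P(x)|=O(|x|)$. Finally, $\Delta_th(u)=P^{\log(t|u|)}(u)$ for $u\neq0$, so periodicity and \eqref{min} give $D^-\langle e_l,h\rangle=g_l$. This proves Claim 3.

\smallskip
Take $h_1=\langle e_0,h\rangle$ and $h_2=\langle e_1,h\rangle$. By Claim 3, $f_0\leq0$ on the feasible set, so $0$ is a solution. Normalize a nonzero multiplier by $\lambda_0+|\mu_1|+|\mu_2|=1$. Then
\[
\Lambda=\lambda_0f_0+|\mu_1|g_k+|\mu_2|g_l
\]
with $k$ even and $l$ odd. These indices are adjacent modulo $4$, so $\Lambda=\Theta-\delta|x|$ for a function $\Theta$ as in Claim 2. Hence $\slope\Lambda\geq c/2$ everywhere.
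\end{proof}

\end{document}
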